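# The Price of Not Branching in Looped Transformer Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A Looped Transformer predicts the next token after each of its $R$ recurrent steps, so a decoder can start on a draft long before verifying it. When a deeper prediction contradicts the draft, LoopSpec runs two continuations side by side, and its batch becomes a tree. We ask how much this branching is worth, in the worst case over models with a given convergence rate. Suppose the depth-$r$ prediction has mean total variation error at most $\phi(r)$, with $\phi$ non-increasing, and let $A=1+\sum_{r<R}\phi(r)$. With branching, the optimal number of steps per token is $A$. A decoder that evaluates one sequence per step achieves $2A$. One that also erases every contradicted draft achieves $eA$, where $e=2.718\ldots$ Both constants are sharp for $\phi(r)=\beta/r$, nearly the decay measured on real models: the three optimal latencies are asymptotic to $\beta\ln R$, $2\beta\ln R$ and $e\beta\ln R$. The lower bound of $2$ covers every single-sequence decoder, including those with block verification, backtracking and unlimited memory. Under greedy decoding, in contrast, branching has no worst-case value.

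## 1 Introduction

Looped Transformers apply one shared block $R$ times per token. Tokens at different depths can therefore share a forward pass. LoopSpec (Cho et al., 2026) exploits this by drafting a token at depth $d_1$ and starting its successor at once. If the prediction at depth $d_2$ loses confidence in the draft, a second continuation starts beside the first. For an error envelope $\phi$, Cho et al. bound the expected number of steps per token by

$$d_1+\phi(d_1)\,d_2+2\phi(d_2)\,R. \tag{1}$$

They fit $\phi(r)=\beta r^{-\alpha}$ on two models and find $\alpha=1.03$ and $\alpha=1.08$.

The second continuation has a cost. Each continuation can fork again, so the peak batch can be exponential in $R/d_1$, and every branch needs its own key-value (KV) bookkeeping. Are the side-by-side continuations necessary, and how much is lost without them?

There are two natural alternatives. A decoder can *pause* a contradicted continuation and return to it if the model changes its mind. Or it can *flush* the continuation and keep only one sequence in memory. We determine the worst-case price of both. Our contributions are:

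- **Upper bounds for every model.** Pausing achieves latency $2A$ and flushing achieves $eA$, with batch size at most $R$ and no knowledge of $\phi$ (Theorems 1 and 2). For $\phi(r)=\beta/r$ both are $O(\log R)$, whereas (1) is at least $3(2\beta^2R)^{1/3}$.
- **The benchmark.** With branching the optimum is $A$, and batch size $R^m$ comes within a factor $1+1/m$ of it. For greedy decoding we find the exact optimum at batch size $R/d$, and a single sequence attains it (Theorem 3).
- **Matching lower bounds.** Our main result is that neither $2$ nor $e$ can be improved (Theorem 4). The proof for $2$ amplifies an obstruction at one position into a bound against decoders that coordinate arbitrarily across positions.

## 2 Related Work

**Pipelined Decoding of Looped Transformers.** SPEED (Hooper et al., 2023), LoopSpec and WaveFront (Ha & Kim, 2026) combine speculative decoding (Leviathan et al., 2023; Chen et al., 2023) with weight sharing. LoopSkim (Xiao & Li, 2026) shares Gumbel noise across depths and restarts at the first contradiction, checking at doubling depths on deep models. LoopLattice (Li & Ni, 2026) adds standby blocks. LoopAhead (Liu et al., 2026) pauses contradicted nodes of a draft tree. Shared noise, geometric checks and pausing thus all appear in earlier systems. We contribute latency guarantees for these mechanisms, and lower bounds that match them.

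The closest work is LoopDive (Xiao & Li, 2027). It compares one coupled draft with a ranked list at a single check. It also proves that a coupling called height retention maximizes uninterrupted agreement across fixed checks. Theorem 2 uses that coupling.

**Couplings.** Shared randomness makes samples from two distributions at distance $\varepsilon$ disagree with probability at most $2\varepsilon/(1+\varepsilon)$ (Kleinberg & Tardos, 2002; Angel & Spinka, 2019). Anari et al. (2024) and Daliri et al. (2025) apply this to parallel and speculative sampling. Our Lemma 5 is a relative of the list versions of Li & Anantharam (2021) and Rowan et al. (2025).

The factor $2$ is known to be necessary when all pairs must be coupled at once, or when the two samplers cannot communicate (Angel & Spinka, 2019; Bavarian et al., 2020). Those results do not bound a decoder, whose verifier sees all drafts and whose drafts may have any distribution. We borrow their example, the uniform distribution with one point removed, and let the missing point move with depth.

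**Online Algorithms.** Our random depth schedule follows the $e$-competitive strategy for online bidding (see Chrobak et al., 2008). The rank budget in Section 4.1 is a form of limited discrepancy search (Harvey & Ginsberg, 1995).

## 3 Preliminaries

### 3.1 Readouts and Error Curves

Fix a finite vocabulary $\mathcal V$ and an output length $n$. A *model* assigns to each prefix $u$ of length less than $n$ the *readouts* $p_1(\cdot\mid u),\dots,p_R(\cdot\mid u)$, which are distributions on $\mathcal V$. The target word $Y$ is drawn autoregressively from $p_R$. The model may be random, as it is when the prompt is random. It is *greedy* if all readouts are point masses. Its *error curve* is

$$\varepsilon_r=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{TV}\big(p_r(\cdot\mid Y_{<i}),\,p_R(\cdot\mid Y_{<i})\big).$$

We assume no independence between positions, and nothing about prefixes off the target path.

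A decoder accesses the model only through readouts. In one *step* it advances a batch of prefixes by one depth each and sees their new readouts. No prefix may be deeper than its parent. The decoder stops after $T$ steps and outputs a word whose proper prefixes have all reached depth $R$. It must be *lossless*: for every model, the output has the law of $Y$. Its *latency* is $\mathbb E T/n$.

### 3.2 Three Classes of Decoders

- A **tree decoder** uses arbitrary batches, of size bounded independently of $n$ and $\mathcal V$.
- A **path decoder** advances, in each step, only prefixes of a single word. The word may change between steps. Batch size, memory and the verification rule are unrestricted.
- A **flush decoder** is a path decoder given by a drafting rule, which is run with fresh randomness each time a prefix $u$ is started. After depth $r$ the rule names a draft $X_r$, or none, using $u$ and the readouts of this run. It must end with $X_R\sim p_R(\cdot\mid u)$. All live prefixes advance in every step. When the draft changes, everything after $u$ is erased and $uX_r$ starts at depth $0$.

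LoopSpec is a flush decoder with one proposal and a tree decoder with two.

An *envelope* is a non-increasing function $\phi:\{1,\dots,R-1\}\to[0,1]$. For a class $\mathcal D$ of decoders, define

$$\Lambda_{\mathcal D}(\phi)=\inf_{\text{decoders in }\mathcal D}\ \limsup_{n\to\infty}\ \sup_{\text{models with }\varepsilon\le\phi}\frac{\mathbb E T}{n},\qquad A(\phi)=1+\sum_{r=1}^{R-1}\phi(r).$$

The supremum ranges over all finite vocabularies.

## 4 Pausing and Flushing Pipelines

Both decoders have a first proposal depth $d$ with $1\le d<R$. Put $W=\lceil R/d\rceil$.

### 4.1 Pausing with a Rank Budget

Give each prefix independent $\mathrm{Exp}(1)$ variables $(\xi_x)_{x\in\mathcal V}$, shared by all its depths. The *rank* of a token $y$ under a readout $q$ is

$$\mathrm{rk}_q(y)=\#\{x:\xi_x/q(x)<\xi_y/q(y)\},$$

with $\mathrm{rk}_q(y)=\infty$ if $q(y)=0$. The token of rank $0$ is the Gumbel-max sample from $q$. For an integer budget $m\ge1$, the decoder $\mathrm{Pause}(d,m)$ repeats three operations.

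1. **Select.** The committed prefix, called the root, is active with cost $0$. Suppose $u$ is active with cost $c$ and has depth at least $d$. If $x$ has rank $j$ under the latest readout of $u$, with $c+j<m$ and $|ux|<n$, then $ux$ is active with cost $c+j$.
2. **Advance.** All active prefixes advance by one depth. Inactive prefixes keep their states.
3. **Commit.** If the root has reached depth $R$, commit its rank-$0$ token. That child becomes the root, and the subtrees of its siblings are deleted.

For $m=1$ this is a path decoder. It follows the current sample at each position, and resumes earlier work whenever a sample returns.

### 4.2 Flushing at Random Geometric Depths

Given depths $d=d_1<\dots<d_k<d_{k+1}=R$, the decoder $\mathrm{Flush}(d_1,\dots,d_k)$ updates its draft only at these depths, using the height retention of Xiao & Li (2027). Let $\Gamma_j=\{(x,h):0\le h<p_{d_j}(x)\}$. At depth $d_1$, draw a uniform point of $\Gamma_1$. At depth $d_j$, keep the point if it lies in $\Gamma_j$, and otherwise redraw it uniformly from $\Gamma_j\setminus\Gamma_{j-1}$. The draft is the token coordinate of the point.

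The *random schedule* draws $\zeta$ uniformly from $[0,1)$ and uses the distinct values $d+\lfloor e^{j+\zeta}\rfloor$, $j\in\mathbb Z$, that are less than $R$. There are at most $1+\lceil\ln R\rceil$ of them.

## 5 Theoretical Analysis

We first bound the latency of the two decoders, and then show that their constants are optimal. All proofs are in Appendix A.

**Theorem 1 (Pausing).** *$\mathrm{Pause}(d,m)$ is lossless, has batch size at most $\binom{W+m-1}{m}$, and satisfies*

$$\frac{\mathbb E T}{n}\le d+\Big(1+\frac1m\Big)\sum_{r=d}^{R-1}\varepsilon_r+\frac Rn.$$

*On greedy models the factor $1+1/m$ can be replaced by $1$. For $m=1$, the root and its descendants hold at most $\sum_{j\ge0}[R-jd]_+$ KV states, counting one per prefix and depth.*

The last quantity is what a full single-proposal pipeline holds. Pausing therefore does not raise the peak number of KV states.

**Theorem 2 (Flushing).** *$\mathrm{Flush}(d_1,\dots,d_k)$ is lossless, has batch size at most $W$, and satisfies*

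$$\frac{\mathbb E T}{n}\le d_1+\sum_{j=1}^k(d_{j+1}-d_1)\,\varepsilon_{d_j}+\frac Rn. \tag{2}$$

*With the random schedule, $\mathbb E T/n\le d+e\sum_{r=d}^{R-1}\varepsilon_r+R/n$.*

For $k=2$ and $n\to\infty$, (2) improves on (1) at the same proposal depths, with no branching.

**Theorem 3 (The Benchmark).** *Let $\phi$ be an envelope.*

*(a) $\Lambda_{\rm tree}(\phi)=A(\phi)$.*

*(b) Let $d<R$ divide $R$. On greedy models, the minimax latency over all decoders with batch size at most $R/d$ equals $d+\sum_{r=d}^{R-1}\phi(r)$. The path decoder $\mathrm{Pause}(d,1)$ attains it.*

So for every envelope, giving up branching costs at most a factor $2$, and giving up paused work as well costs at most a factor $e$.

**Theorem 4 (The Price of Not Branching).** *Fix $\beta\in(0,1]$ and let $\phi(r)=\beta/r$. As $R\to\infty$,*

$$\Lambda_{\rm tree}(\phi)\sim\beta\ln R,\qquad \Lambda_{\rm path}(\phi)\sim2\beta\ln R,\qquad \Lambda_{\rm flush}(\phi)\sim e\beta\ln R.$$

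*The lower bound for path decoders holds even if the output is only required to have positive target probability.*

To see where the factor $2$ comes from, suppose a decoder has invested $t$ steps in a token, and the token then vanishes from the readout. After $t$ more steps it either returns or is gone for good, with equal probability. Staying with it loses $2t$ steps half of the time. Moving to another token loses $t$ steps for certain. Running both loses $t$ steps only half of the time.

This argument concerns one position. A general decoder could still try to overlap its losses at different positions, or backtrack to a luckier prefix. We rule this out by placing a long, hard continuation behind each such position, and by building that continuation recursively from positions of the same kind.

## 6 Numerical Comparison

The table evaluates the bounds for $n\to\infty$ on the envelope $\phi(r)=0.175\,r^{-1.03}$ that Cho et al. fit for Raven-Llama-3.2. Here $R=32$ and the first proposal is at depth $2$.

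| Decoder | Bound on batch size | Intermediate readouts per prefix | Bound on steps per token |
|---|---|---|---|
| LoopSpec at depths $(2,8)$, by (1) | 249 | 2 | 4.00 |
| $\mathrm{Flush}(2,8)$ | 16 | 2 | 3.13 |
| $\mathrm{Pause}(2,1)$ | 16 | 30 | 3.00 |
| $\mathrm{Pause}(2,2)$ | 136 | 30 | 2.75 |

By Theorem 3(b), no decoder with batch size 16 can guarantee less than about 2.50. These figures compare guarantees, and we ran no experiments. They omit the cost of readouts, which matters for models with heavy output layers. The mean batch size measured for LoopSpec on this model is about 34, well below its bound.

## 7 Conclusion

In the worst case for a given error envelope, branching is worth nothing under greedy decoding and up to a factor $2$ under sampling. Against pipelines that erase contradicted work, it is worth up to a factor $e$. Both factors are attained asymptotically on the envelope $\beta/r$.

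The lower bounds use black-box models and very large $R$, so they do not predict the gap on a particular network. The bound $e$ applies only to the position-wise rules of Section 3.2. The optimal constant for a fixed number $K\ge2$ of sequences per step remains open.

## References

- N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.
- O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 2020.
- C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- S. Cho, L. Cui, S. Kim, D. Han, I. Han. LoopSpec: Pipelined self-speculative decoding for Looped Transformers. arXiv:2609.17184, 2026.
- M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
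- M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. ISIT, 2025.
- H. Ha, J.-J. Kim. WaveFront decoding: Parallelized self-speculative decoding for looped language models. arXiv:2609.23033, 2026.
- W. Harvey, M. Ginsberg. Limited discrepancy search. IJCAI, 1995.
- C. Hooper et al. SPEED: Speculative pipelined execution for efficient decoding. 2023.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from Transformers via speculative decoding. ICML, 2023.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- R. Li, Z. Ni. Pipelining the loop lattice: Exact block-speculative decoding for looped language models. arXiv:2612.33353, 2026.
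- Liu et al. LoopAhead. 2026. Cited as described by Xiao & Li (2026).
- J. Rowan, B. Phan, A. Khisti. List-level distribution coupling with applications to speculative decoding and lossy compression. 2025.
- M. Xiao, S. Li. LoopSkim: Lossless multi-depth speculative decoding for looped language models. arXiv:2611.19896, 2026.
- M. Xiao, S. Li. LoopDive: Cross-depth coupling for speculative decoding in Looped Transformers. arXiv:2612.50820, 2027.

## A Proofs

### A.1 Proof of Theorem 1

**Lemma 5.** *Let $Y$ be the token of rank $0$ under $p$, and let $\varepsilon=\mathrm{TV}(p,q)$. Then $\mathbb E\min\{1,\mathrm{rk}_q(Y)/m\}\le(1+1/m)\,\varepsilon$. If $p$ and $q$ are point masses, the left side equals $\varepsilon$.*

*Proof.* Let $\Theta=\min_x\xi_x/p(x)$. Then $\Theta\sim\mathrm{Exp}(1)$ is independent of $Y\sim p$. Given both, the variables $\xi_x-\Theta p(x)$ for $x\ne Y$ are independent $\mathrm{Exp}(1)$.

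Let $K$ count the tokens $x\ne Y$ with $\xi_x<\Theta q(x)$. Then $\mathbb EK\le\mathbb E\Theta\sum_x[q(x)-p(x)]_+=\varepsilon$.

Put $w=p(Y)/q(Y)$. If $q(Y)>0$, a token $x$ outranks $Y$ under $q$ exactly when $\xi_x<w\Theta q(x)$. Let $F$ be the event that $q(Y)=0$, or that some $x\ne Y$ has $\Theta q(x)\le\xi_x<w\Theta q(x)$. A shifted $\mathrm{Exp}(1)$ variable avoids an interval of length $l$ with probability at least $e^{-l}$. Hence

$$\Pr[F\mid Y]\le1-\mathbb E\big[e^{-\Theta[w-1]_+}\mid Y\big]=\Big[1-\frac{q(Y)}{p(Y)}\Big]_+,$$

and so $\Pr[F]\le\varepsilon$. Outside $F$ the rank of $Y$ is at most $K$. Thus $\min\{1,\mathrm{rk}_q(Y)/m\}\le\mathbf 1_F+K/m$, which gives the bound. For point masses, the rank is $0$ if $p=q$ and $\infty$ otherwise. ∎

*Proof of Theorem 1.* Each committed token is the Gumbel-max sample from $p_R$ at the committed prefix. The noise is independent across prefixes, so the decoder is lossless.

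**Batch size and memory.** A prefix below the root advances only in steps in which its parent advances from a depth of at least $d$. Hence an active prefix of depth $r$ has active descendants at distance at most $\lfloor r/d\rfloor$. For the root this distance is at most $W-1$. An active prefix at distance $j$ is determined by $j$ ranks with sum at most $m-1$. The batch size is therefore at most

$$\sum_{j=0}^{W-1}\binom{j+m-1}{m-1}=\binom{W+m-1}{m}.$$

Now let $m=1$. Every state in the subtree of the current root was computed in a step that advanced this root. The step that advanced it from depth $r$ produced at most $\lfloor r/d\rfloor+1$ such states. Summing over $0\le r<R$ gives $\sum_j[R-jd]_+$.

**Latency.** Let $k_{i,r}$ be the rank of $Y_i$ under $p_r(\cdot\mid Y_{<i})$. In any step, the active prefixes of $Y$ are $Y_{<a},\dots,Y_{<b}$ for some $a\le b$. Let their depths be $r_a,\dots,r_b$. At least one of three cases holds.

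1. $b=n$. This happens in at most $R$ steps.
2. $r_b<d$. This happens in at most $d$ steps for each $b$.
3. All $r_i$ lie in $[d,R-1]$ and $\sum_{i=a}^bk_{i,r_i}\ge m$. Then $\sum_{i=a}^b\min\{1,k_{i,r_i}/m\}\ge1$.

Active prefixes advance, and prefixes of $Y$ are never deleted. So each pair $(i,r)$ occurs in at most one step, and

$$T\le R+nd+\sum_{i=1}^n\sum_{r=d}^{R-1}\min\{1,k_{i,r}/m\}.$$

Given the model and $Y_{<i}$, the noise at $Y_{<i}$ is still independent $\mathrm{Exp}(1)$. Lemma 5 completes the proof. ∎

### A.2 Proof of Theorem 2

For a run of any drafting rule, let $L$ be the least $r\ge1$ with $X_r=\dots=X_R$. Let $L_i$ be its value in the surviving run of $Y_{<i}$. The surviving run of $Y_{\le i}$ starts exactly $L_i$ steps after that of $Y_{<i}$. So every flush decoder satisfies

$$T=R+\sum_{i<n}L_i. \tag{3}$$

Whether a run survives is decided by its ancestors alone. Given the model and $Y_{<i}$, the surviving run therefore has the law of a fresh run. In particular, flush decoders are lossless.

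Theorem 1 of Xiao & Li (2027) states that, for fixed distributions, height retention gives $X_{d_j}\sim p_{d_j}$ and

$$\Pr[X_{d_a}=\dots=X_{d_b}]=\sum_x\min_{a\le j\le b}p_{d_j}(x)\qquad\text{for all }a\le b.$$

It is thus a valid drafting rule. Consecutive live prefixes differ in depth by at least $d$, so the batch size is at most $W$. Taking $b=k+1$ gives

$$\Pr[L>d_a]=\sum_x\max_{a\le j\le k}[p_R(x)-p_{d_j}(x)]_+\le\sum_{j=a}^k\mathrm{TV}(p_{d_j},p_R).$$

Substitute this into $\mathbb EL=d_1+\sum_{a\le k}(d_{a+1}-d_a)\Pr[L>d_a]$, exchange the sums and apply (3). This proves (2).

For the random schedule, put $z_i=e^{i+\zeta}$. Suppose $d+a$ is a scheduled depth, and let $z_i$ be the largest of these points in $[a,a+1)$. The next depth is at most $d+ez_i$, so the coefficient of $\varepsilon_{d+a}$ in (2) is at most $ez_i$. The points $z_i$ have intensity $dz/z$. For every integer $a\ge0$, the expected coefficient is therefore at most

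$$\mathbb E\sum_i e\,z_i\,\mathbf 1[a\le z_i<a+1]=e\int_a^{a+1}z\,\frac{dz}{z}=e.\qquad∎$$

### A.3 Proof of Theorem 3

Theorem 1 gives the upper bounds, with $d=1$ and $m\to\infty$ for (a), and with $m=1$ for (b).

For the lower bounds, consider a decoder with batch size at most $B$. Draw $y_1,\dots,y_n$ independently and uniformly from $\{1,\dots,V\}$, and put

$$\ell_i=1+\#\{1\le r<R:i\le n\phi(r)\}.$$

Let $p_r(\cdot\mid y_{<i})$ be the point mass at $y_i$ when $r\ge\ell_i$. Let every other readout be the point mass at a dummy token $0$. Since $\ell_i>r$ exactly when $i\le n\phi(r)$, this greedy model has $\varepsilon_r\le\phi(r)$.

Until $y_i$ is displayed or a prefix beginning with $y_{\le i}$ is advanced, the readouts seen do not depend on $y_i$. The first $nR$ steps touch at most $nRB$ prefixes. So with probability at least $1-n^2RB/V$, no prefix $y_{\le i}$ is advanced during these steps before $y_i$ has been displayed.

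Assume this event, and assume $T\le nR$, since otherwise the bounds below are immediate. Then $y_{\le i}$ is first advanced after step $\ell_1+\dots+\ell_i$, and

$$T\ge\sum_i\ell_i=n+\sum_{r<R}\lfloor n\phi(r)\rfloor.$$

For (b), let $k=\lfloor n\phi(d)\rfloor$. The last $n-k$ proper prefixes of $y$ each need $R$ advances, all after step $\ell_1+\dots+\ell_k$. With $B\le R/d$ this gives

$$T\ge\sum_{i\le k}\ell_i+(n-k)d=nd+\sum_{r=d}^{R-1}\lfloor n\phi(r)\rfloor.$$

Let $V\to\infty$ and then $n\to\infty$. ∎

### A.4 Proof of Theorem 4

Here $A(\phi)=\beta\ln R+O(1)$. By Theorems 1–3, only the lower bounds for path and flush decoders remain.

#### One position with a moving hole

Fix $c\in\{2,e\}$, an integer $J\ge2$ and an integer *start time* $s\ge1$. Put $N=J^2$ and $[N]=\{1,\dots,N\}$. Let $U_0,\dots,U_{J-1}$ be independent, with the following law.

- If $c=2$, then $U_k$ is $2$ or $\infty$, with probability $1/2$ each.
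- If $c=e$, then $U_k$ has density $u^{-2}$ on $[1,e]$, and is $\infty$ with probability $1/e$.

In both cases $\Pr[U_k=\infty]=1/c$ and $\mathbb E[U_k;\,U_k<\infty]=1$.

Set $t_0=s$, $t_{k+1}=t_kU_k$ for $k<J$, and $t_{J+1}=\infty$. Draw *holes* $h_0,\dots,h_J$ independently and uniformly from $[N]$. The readout $p_r$ is uniform on $[N]$ for $r<s$, and uniform on $[N]\setminus\{h_k\}$ for $t_k\le r<t_{k+1}$. Let $t_*\le c^Js$ be the last finite $t_k$, and let $h_*$ be its hole. The target is uniform on $[N]\setminus\{h_*\}$.

Given the times, the expected error at depth $r$ is $1/N$ if $r<t_*$ and $0$ otherwise. Also $\mathbb E[t_k;\,t_k<\infty]=s$ for every $k\le J$, so $\mathbb Et_*=s(1+J/c)$. Define

$$\theta=\frac{1+J/c}{N},\qquad\kappa=\frac JN\cdot\frac{J-1}{J+1}.$$

The expected error at depth $r$ is then $\Pr[t_*>r]/N$, and its integral over $r\ge0$ is $\theta s$. Note that $\kappa/\theta\to c$ as $J\to\infty$.

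**Lemma 6.** *(a) Let $c=2$ and $S=2^Js$. Suppose tokens $X_1,\dots,X_S$ are chosen so that $X_t$ depends only on $p_1,\dots,p_{t-1}$ and independent randomness. Then*

$$Z=\min_{y\in[N]\setminus\{h_*\}}\#\{t\le S:X_t\ne y\}\qquad\text{satisfies}\qquad\mathbb EZ\ge\kappa s.$$

*(b) Let $c=e$ and $R\ge e^Js$. Every drafting rule has $\mathbb EL\ge\kappa s$.*

*Proof.* In each part we define tokens $z_k\in[N]$ that, given the times and the chooser's randomness, depend only on $h_0,\dots,h_{k-1}$. For $k<J$, let $\mathcal E_k$ be the event that $t_k<\infty$ and $k$ is the first index with $h_k=z_k$. These events are disjoint, and

$$\sum_{k<J}\mathbb E[t_k;\mathcal E_k]=\frac sN\sum_{k<J}\Big(1-\frac1N\Big)^k\ge\frac{s(J-1)}{N}. \tag{4}$$

(a) Put $s_k=2^ks$. Let $z_k$ be a token of $[N]$ chosen most often in the first $s_k$ rounds, and let $D_k$ be the number of these rounds with $X_t\ne z_k$. Then $D_k\le Z$.

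On $\mathcal E_k$ we have $t_k=s_k$. Let $b\ge s_k-D_k$ be the number of times $z_k$ is chosen in the first $2s_k$ rounds. The variable $U_k$ is independent of $\mathcal E_k$ and these choices. If $U_k=\infty$, then $h_*=z_k$, so $Z\ge b$. If $U_k=2$, we still have $Z\ge\min\{b,2s_k-b\}$. The average of the two bounds is $\min\{b,s_k\}\ge s_k-D_k$.

Since $h_k$ is independent of $(z_k,D_k)$, we have $\mathbb E[D_k;\mathcal E_k]\le\mathbb ED_k/N\le\mathbb EZ/N$. Therefore

$$\mathbb E[Z;\mathcal E_k]\ge\mathbb E[t_k;\mathcal E_k]-\mathbb EZ/N.$$

Summing over $k$ and using (4) gives $(1+1/J)\,\mathbb EZ\ge s(J-1)/N$, which is the claim.

(b) Replace absent drafts, and drafts outside $[N]$, by the token $1$. This does not increase $L$. Put $X_0=1$, and let $z_k=X_{\lceil t_k\rceil-1}$ when $t_k<\infty$.

Condition on $t_0,\dots,t_k$, on $h_0,\dots,h_k$ and on the rule's randomness, and suppose $\mathcal E_k$ holds. Let $\sigma\ge t_k$ be the first depth at which the draft would leave $z_k$ if $U_k=\infty$. That case has positive probability and makes $z_k$ the final hole, so $\sigma\le R$ almost surely.

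If $t_{k+1}>\sigma$, the actual run also changes its draft at depth $\sigma$, and so $L\ge\sigma$. This has probability $\Pr[U_k>\sigma/t_k]\ge t_k/\sigma$. Hence $\mathbb E[L;\mathcal E_k]\ge\mathbb E[t_k;\mathcal E_k]$, and (4) finishes the proof. ∎

#### From path decoders to search

A *puzzle* of length $\ell$ is a random model with readouts at all depths $r\ge1$, constant from some deterministic depth on. The limiting readouts define its target, and a *solution* is a word of positive target probability. Tokens are nonnegative integers, and the readouts of each puzzle are supported on a fixed finite set.

A *searcher* names a word of length $\ell$ in each round, forever. For each proper prefix $u$ of that word it then sees $p_{D(u)}(\cdot\mid u)$, where $D(u)$ counts the words named so far that begin with $u$. Its *time* $\tau$ is the number of rounds before it first names a solution. By conditioning on their randomness, we may take searchers to be deterministic.

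Every path decoder yields a searcher with $\tau\le T$. In each step, the searcher names a word extending all prefixes in the batch. The decoder's depth at $u$ never exceeds $D(u)$, so the searcher has seen every readout the decoder needs. At the end it names the decoder's output. This uses only that the output is a solution.

The *series* of independent puzzles $G_1,\dots,G_M$ has one block of positions for each puzzle. Inside block $j$ it shows the readouts of $G_j$ if all earlier blocks are solutions, and the point mass at $0$ otherwise. Its target is the concatenation of the targets, so errors add over blocks.

**Lemma 7.** *Every searcher for the series has $\tau\ge\tau_1+\dots+\tau_M$, where $\tau_j$ is the time on $G_j$ of a searcher determined by $G_1,\dots,G_{j-1}$.*

*Proof.* Given $G_1,\dots,G_{j-1}$, simulate the searcher. Whenever the first $j-1$ blocks of its word are solutions, forward block $j$ to $G_j$. Answer all later blocks with the point mass at $0$. If only finitely many words are forwarded, continue arbitrarily. This defines a searcher for $G_j$, and $\tau_j$ is its time.

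Prefix counts in $G_j$ are at least the corresponding counts in the series, so all required readouts are available. The simulation is exact until a solution of $G_j$ is forwarded.

Let $\sigma_j$ be the number of rounds before the first word whose first $j$ blocks are solutions, with $\sigma_0=0$. If $\tau=\sigma_M$ is finite, then $\tau_j\le\sigma_j-\sigma_{j-1}$ for every $j$. Summing proves the lemma. ∎

#### Amplification

A *family* is a sequence of puzzles $(G^\lambda)_{\lambda=1,2,\dots}$ of a common length $\ell$, with a constant $Q$ and a non-increasing *profile* $\psi:[0,\infty)\to[0,\infty)$, such that:

- the readouts of $G^\lambda$ are constant from depth $Q\lambda$ on;
- the expected depth-$r$ error of $G^\lambda$, summed along its target word, is at most $\psi(r/\lambda)$.

Its *area* is $a=\int_0^\infty\psi$, which we require to be positive and finite. It has *hardness* $\mu$ if, for some finite $C$, every $\lambda$ and every searcher for $G^\lambda$ satisfy $\mathbb E\min\{\tau/\lambda,C\}\ge\mu$.

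**Lemma 8.** *The supremum $\rho^*$ of $\mu/a$ over all families is at least $2$.*

*Proof.* First consider one position whose target is the point mass at a uniform token of $[2\lambda]$. Show this token from depth $\lambda$ on, and show $0$ before. The profile is $\mathbf 1_{[0,1)}$. The first $\lambda$ words are chosen blindly, so the hardness is $1/2$. Hence $\rho^*>0$, and we may assume $\rho^*<\infty$.

Fix $J$ and $0<\rho<\rho^*$, and take a family with $\mu>\rho a$. Let $H^\lambda$ be the series of $M$ independent copies of $G^\lambda$, and put $\Delta=M\rho a$. Apply Lemma 7 and the Azuma–Hoeffding inequality to the variables $\min\{\tau_j/\lambda,C\}$. For every $\lambda$ and every searcher for $H^\lambda$, we obtain

$$\Pr[\tau<\lambda\Delta]\le\delta_M:=\exp\big(-M(\mu-\rho a)^2/(2C^2)\big). \tag{5}$$

Take $M$ large enough that $s=\lfloor\Delta/2^J\rfloor\ge1$, and define a new puzzle. Its first position is a moving hole with $c=2$ and start time $\lambda s$. Each first token $x\in[N]$ is followed by its own independent copy $H_x$ of $H^\lambda$. Other first tokens are followed by point masses at $0$. These puzzles form a family. Its profile is $M\psi(z)+\Pr[t_*>z]/N$, with $t_*$ taken for start time $s$, so its area is $Ma+\theta s$.

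Fix a searcher for the new puzzle. Conditionally on everything except $H_x$, its words that begin with $x$ form a searcher for $H_x$, continued arbitrarily if they are finitely many. By (5) and a union bound, the following holds with probability at least $1-N\delta_M$. For every $x\in[N]$, at least $\lambda\Delta$ words beginning with $x$ precede the first such word whose remainder solves $H_x$.

On this event $\tau\ge\lambda\Delta\ge S$, where $S=2^J\lambda s$. Suppose the first solution begins with $y$, so that $y\in[N]\setminus\{h_*\}$. The rounds before it include at least $\lambda\Delta$ rounds whose word begins with $y$. They also include those of the first $S$ rounds whose word does not. Thus

$$\tau\ge\lambda\Delta+Z,$$

where $Z$ is the variable of Lemma 6(a) for the first tokens of the words. That lemma applies because the copies $H_x$ are independent of the moving hole. Since $Z\le\lambda\Delta$, it follows that

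$$\mathbb E\min\{\tau/\lambda,\,2\Delta\}\ge\Delta+\kappa s-2\Delta N\delta_M.$$

Divide by the area $\Delta/\rho+\theta s$ and let $M\to\infty$, so that $\Delta/s\to2^J$ and $\delta_M\to0$. This gives

$$\rho^*\ge\frac{2^J+\kappa}{2^J/\rho+\theta}.$$

Letting $\rho\uparrow\rho^*$ yields $2^J+\theta\rho^*\ge2^J+\kappa$, that is, $\rho^*\ge\kappa/\theta$. Finally let $J\to\infty$. ∎

#### Fitting the envelope

*Proof of Theorem 4.* Take a family with parameters $\ell,Q,\psi,a,\mu$. Put $\gamma=\beta/a$ and $\lambda_0=\lceil\gamma\ell\rceil$. For each integer $\lambda$ with $\lambda_0\le\lambda\le R/Q$, take

$$M_\lambda=\Big\lfloor\frac{\gamma n}{\lambda(\lambda+1)}\Big\rfloor$$

independent copies of $G^\lambda$, and put them all in series. Their total length is at most $\gamma n\ell/\lambda_0\le n$. Pad to length $n$ with positions that always show $0$. All readouts are constant from depth $R$ on, so this is a model of depth $R$. Since $\psi$ is non-increasing,

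$$\varepsilon_r\le\gamma\sum_{\lambda\ge1}\frac{\psi(r/\lambda)}{\lambda(\lambda+1)}\le\frac\gamma r\sum_{\lambda\ge1}\int_{r/(\lambda+1)}^{r/\lambda}\psi\le\frac\beta r.$$

By Lemma 7, every path decoder has $\mathbb ET\ge\sum_\lambda M_\lambda\lambda\mu$ on this model. Therefore

$$\liminf_{n\to\infty}\frac{\mathbb ET}{n}\ge\gamma\mu\sum_{\lambda_0\le\lambda\le R/Q}\frac1{\lambda+1}=\frac\mu a\,\beta\,\big(\ln R-O(1)\big), \tag{6}$$

where the $O(1)$ term depends only on the family and $\beta$. Lemma 8 now gives $\liminf_{R\to\infty}\Lambda_{\rm path}(\phi)/(\beta\ln R)\ge2$.

For flush decoders, use the same construction with $G^\lambda$ a single moving hole with $c=e$ and start time $\lambda$. Here $\ell=1$, $Q=e^J$ and $a=\theta$. The hole process at position $i$ is independent of $Y_{<i}$, so Lemma 6(b) gives $\mathbb EL_i\ge\kappa\lambda$ at each copy of $G^\lambda$. By (3) and $L_n\le R$, we have $T\ge\sum_{i\le n}L_i$. Hence (6) holds with $\mu/a$ replaced by $\kappa/\theta$. Letting $J\to\infty$ gives $\liminf_{R\to\infty}\Lambda_{\rm flush}(\phi)/(\beta\ln R)\ge e$. ∎
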